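# On diffusion-based generative models and their Lipschitz constants: the case of arbitrary data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein error bounds for diffusion-based generative models typically require a Lipschitz approximation of the score. For general data in dimension $M$, the score itself can have a Lipschitz constant of order $M$. We show, under moment conditions alone, that its approximation needs far less. For every data distribution, an explicit gradient field with normalized Lipschitz constant $L$ has score-matching error $O(M/L)$, and this rate is optimal. We then consider the score error along the trajectories of the learned sampler. A Lipschitz constant polynomial in $\log M$ and $1/\delta$ suffices to bring this error, the score-matching error and the squared Wasserstein-2 distance to the early-stopped target below $\delta M$ simultaneously. An example shows that a constant of order $\log M$ is necessary. Thus a dimension-free Lipschitz constant always suffices for the training objective, while accuracy along the sampler requires a constant between logarithmic and polylogarithmic in the dimension.

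## 1 Introduction

A score-based generative model turns noise into data by reversing a diffusion (Song et al., 2021). The reverse drift involves the score of the noised data, which is replaced in practice by a learned approximating function. The Lipschitz constant of that function controls how perturbations propagate through the sampler. It therefore appears in many convergence results, particularly those in Wasserstein distance.

Bruno et al. (2025) proposed to impose the Lipschitz condition on the approximating function only, and to measure its error along the *auxiliary process*, the reverse diffusion driven by the approximation. They proved Wasserstein-2 bounds for strongly log-concave data and pointed to nonconvex settings as the main use of this separation. Their Remark 8 leaves open when a Lipschitz function with small error exists, and treats the matter as depending on the problem. The question is basic to the approach. If accuracy forced the approximation to inherit the Lipschitz constant of the score, nothing would be gained by moving the assumption.

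We answer the question for arbitrary data, at any prescribed accuracy per coordinate.

1. For the score-matching error, the answer is dimension-free. Every score is within $O(M/L)$ of a gradient field with normalized Lipschitz constant $L$ (Theorem 3). This rate is optimal (Theorem 1(i)).
2. For the error along the auxiliary process, no dimension-free constant suffices. There are data for which every function with $L\le(\log M)/100$ has error at least $M/25$ (Theorem 1(ii)).
3. A polylogarithmic constant always suffices. One function then has both errors small and also generates the data in Wasserstein-2 distance (Theorem 5).

The first result uses the fact that a rescaled Moreau envelope of the log-density is a supersolution of the equation that the log-density solves. The resulting field need not generate the data. For the third result, we show that it does so once it receives a small number of correcting bits per coordinate. We then compute and store these bits inside the diffusion, using a small fraction of its coordinates.

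*Notation.* We write $\mathcal L(X)$ for the law of $X$, $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The Wasserstein distance of order two is $W_2$, relative entropy is $\mathrm{KL}$, and $\pi_\infty=\mathcal N(0,I_M)$. The vector $Z$ is standard Gaussian and independent of the data. The *energy* of a drift $\alpha$ is $\int|\alpha_u|^2\,du$. The letters $c,C$ denote positive universal constants.

## 2 Technical Background

Let $X_0\sim\pi_{\mathsf D}$ have finite second moment. The forward process is
$$dX_t=-X_t\,dt+\sqrt2\,dB_t,\qquad X_t\overset{d}{=}m_tX_0+\sigma_tZ,\qquad m_t=e^{-t},\quad\sigma_t^2=1-e^{-2t},$$
and $p_t$ is the density of $X_t$. Fix an early stopping time $\epsilon\in(0,1)$ and a horizon $T>\epsilon$. For $L\ge1$, let $\mathcal S_L$ be the class of Borel functions $s:[\epsilon,T]\times\mathbb R^M\to\mathbb R^M$ with $s(\cdot,0)$ bounded and
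$$|s(t,x)-s(t,\bar x)|\le L\sigma_t^{-2}|x-\bar x|.$$
With this normalization, the score of every log-concave distribution lies in $\mathcal S_1$. The auxiliary process of $s$ is
$$dY_t^{\rm aux}=\big(Y_t^{\rm aux}+2s(T-t,Y_t^{\rm aux})\big)dt+\sqrt2\,d\bar B_t,\qquad Y_0^{\rm aux}\sim\pi_\infty .$$
We study the two errors
$$\mathcal E_{\rm fwd}(s)=\int_\epsilon^T\mathbb E|\nabla\log p_t(X_t)-s(t,X_t)|^2dt,$$
$$\mathcal E_{\rm aux}(s)=\int_\epsilon^T\mathbb E|\nabla\log p_t(Y^{\rm aux}_{T-t})-s(t,Y^{\rm aux}_{T-t})|^2dt.$$
The first is the score-matching objective. The second is the quantity in Assumption 4 of Bruno et al. (2025).

The proofs use the coordinates of stochastic localization (Eldan, 2013; Montanari, 2023). Put $\tau_t=m_t^2/\sigma_t^2=1/(e^{2t}-1)$ and
$$\Lambda_u(v)=\log\int e^{\langle v,x\rangle-u|x|^2/2}\,\pi_{\mathsf D}(dx),\qquad\mu_u=\nabla\Lambda_u,\qquad U_u=uX_0+W_u,$$
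where $W$ is an independent Brownian motion. Then $\mu_u(U_u)=\mathbb E[X_0\mid U_u]$, and this is the drift of $U$ in its own filtration. Moreover,
$$\partial_u\Lambda+\tfrac12\Delta\Lambda+\tfrac12|\nabla\Lambda|^2=0.\tag{1}$$

We associate to $s$ the field $b$ defined by
$$s(t,x)=\sigma_t^{-2}\big(m_t\,b(\tau_t,m_tx/\sigma_t^2)-x\big).\tag{2}$$
The exact score corresponds to $b=\mu$. Since $m_t/\sigma_t^2=1/(2\sinh t)$ and $-\dot\tau_t=2m_t^2/\sigma_t^4$, Itô's formula shows that $V_{\tau_t}=m_tY^{\rm aux}_{T-t}/\sigma_t^2$ solves
$$dV_u=b(u,V_u)\,du+dB_u,\quad u\in[\tau_T,\tau_\epsilon],\qquad V_{\tau_T}\sim\mathcal N\big(0,\tau_T(1+\tau_T)I_M\big),\tag{3}$$
for a Brownian motion that we again call $B$. The errors become
$$\mathcal E_{\rm fwd}=\frac12\int_{\tau_T}^{\tau_\epsilon}\mathbb E|\mu_u(U_u)-b(u,U_u)|^2du,\qquad\mathcal E_{\rm aux}=\frac12\int_{\tau_T}^{\tau_\epsilon}\mathbb E|\mu_u(V_u)-b(u,V_u)|^2du.\tag{4}$$
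If $s\in\mathcal S_L$, then $b(u,\cdot)$ is $(L+1)/u$-Lipschitz. If $b(u,\cdot)$ is $L$-Lipschitz for every $u$, then $s\in\mathcal S_{1+L\tau_\epsilon}$.

Finally, let $P^*$ be the path law of (3) with $b=\mu$. Its density with respect to the driftless process is $\exp(\Lambda_{\tau_\epsilon}(V_{\tau_\epsilon})-\Lambda_{\tau_T}(V_{\tau_T}))$. Equivalently, under $P^*$ the process is a Brownian motion with a random constant drift $X$. Given the path up to time $u$, the law of $X$ is proportional to $e^{\langle V_u,x\rangle-u|x|^2/2}\pi_{\mathsf D}(dx)$.

## 3 Main Results

We begin with an example that shows what a general theorem can achieve.

### 3.1 A Motivating Example: Data with Exponentially Many Modes

Let $\mathcal C_M$ be a finite subset of the sphere of radius $\sqrt M$ such that, as $M\to\infty$:

- $M^{-1}\log|\mathcal C_M|\to\frac12\log2$;
- distinct points of $\mathcal C_M$ are at distance at least $\sqrt M/2$;
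- a uniform point $X_0\in\mathcal C_M$ can be recovered from $X_0+Z$ with probability tending to one.

Independent uniform points on the sphere give the first and third properties, by the random coding theorem (Shannon, 1959). Two such points are within $\sqrt M/2$ with probability at most $e^{-49M/128}=o(2^{-M/2})$. Deleting a vanishing fraction of the points therefore gives the second property.

**Theorem 1.** *Let $\pi_{\mathsf D}$ be uniform on $\mathcal C_M$, and let $\epsilon\le10^{-3}$ and $T\ge4$.*

*(i) For every $L\ge1$ and all $M\ge M_0(L)$,*
$$\inf_{s\in\mathcal S_L}\mathcal E_{\rm fwd}(s)\ge\frac{M}{160L}.$$

*(ii) For all sufficiently large $M$ and all $L\le(\log M)/100$,*
$$\inf_{s\in\mathcal S_L}\mathcal E_{\rm aux}(s)\ge\frac M{25}.$$

The proof is in Appendix A.

**Remark 2.** The two bounds have different causes. The mode of $X_0$ becomes identifiable abruptly at $u=1$, and a function in $\mathcal S_L$ can identify it only after a delay of order $1/L$. The sampler must also *choose* a mode. This requires amplifying fluctuations of order one to order $\sqrt M$.

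### 3.2 General Case

#### 3.2.1 Assumptions for the General Case

**Assumption 1.** $\mathbb E|X_0|^2<\infty$.

**Assumption 2.** $\|X_0\|_4\le R\sqrt M$ for some $R\ge1$.

Every distribution on $[-1,1]^M$ satisfies Assumption 2 with $R=1$. We assume no density, convexity, functional inequality or low-dimensional structure.

#### 3.2.2 Full Estimates for the General Case

For $L>1$, define
$$f_t=\log\frac{p_t}{\pi_\infty},\qquad\varphi_t(x)=\min_y\Big\{f_t(y)+\frac{L\tau_t}2|x-y|^2\Big\},\qquad s_L(t,x)=-x+\Big(1-\frac1L\Big)\nabla\varphi_t(x).\tag{5}$$

**Theorem 3.** *Let Assumption 1 hold and let $L>1$. Then $s_L$ is a smooth gradient field in $\mathcal S_L$, and the field associated to it by (2) is $L$-Lipschitz. For all $0<\epsilon<T$,*
$$\mathcal E_{\rm fwd}(s_L)\le\frac{\mathbb E|X_0|^2+M\log\sigma_\epsilon^{-2}}{2L}.$$

The proof is in Appendix B.

**Remark 4.** By Theorem 1(i), the order $M/L$ is optimal for fixed $L$ and $\epsilon$ in high dimension. Girsanov's theorem also gives
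$$\mathrm{KL}\big(p_\epsilon\,\|\,\mathcal L(Y^{\rm aux}_{T-\epsilon})\big)\le\mathcal E_{\rm fwd}(s_L)+\mathrm{KL}(p_T\|\pi_\infty).$$
For normalized data and fixed $\epsilon$, a Lipschitz constraint thus costs only $O(1/L)$ in log-likelihood per coordinate.

**Theorem 5.** *There is a universal constant $C$ with the following property. Let Assumption 2 hold, let $\delta,\epsilon\in(0,1)$, and put*
$$A=\frac{2R\log(eM)}{\delta\epsilon}.$$
*If $M\ge A^C$ and $T\ge C\log A$, then there is $s\in\mathcal S_L$ with $L=A^C$ such that*
$$\mathcal E_{\rm fwd}(s)\le\delta M,\qquad\mathcal E_{\rm aux}(s)\le\delta M,\qquad W_2^2\big(\mathcal L(Y^{\rm aux}_{T-\epsilon}),p_\epsilon\big)\le\delta M.$$
*In particular, $W_2(\mathcal L(Y^{\rm aux}_{T-\epsilon}),\pi_{\mathsf D})\le\big(\sqrt\delta+(R+1)\sqrt{2\epsilon}\big)\sqrt M$.*

The proof is in Appendix C.

**Remark 6.** For fixed $R,\delta,\epsilon$, the condition $M\ge A^C$ holds in all large dimensions. Fix $R$ and a small $\epsilon$, and ask for the least $L$ that achieves a small error $\delta M$ for all data. For $\mathcal E_{\rm fwd}$ it is of order $1/\delta$. For $\mathcal E_{\rm aux}$ it lies between $c\log M$ and a power of $(\log M)/\delta$. We do not determine the best power.

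**Remark 7.** These are existence results for the continuous-time model, and they concern the spatial Lipschitz constant. They do not bound the number of parameters of a network or the cost of training it. The field in Theorem 5 is designed for the proof. It need not be a gradient and is only piecewise continuous in time.

## 4 Related Work and Comparison

### 4.1 Score Approximation Assumptions

Bounds in total variation or relative entropy usually assume that $\mathcal E_{\rm fwd}$ is small (Chen et al., 2023; Benton et al., 2024). Errors along the sampler are assumed by De Bortoli (2022), Gao et al. (2023) and Bruno et al. (2025). Theorems 3 and 5 show that, per coordinate and in continuous time, both kinds of accuracy are compatible with a small Lipschitz constant.

Zhou (2026) constructs particular score estimates that are accurate under the forward law but give unstable Euler schemes. Theorems 1(ii) and 3 separate the two errors over an entire class: $\mathcal S_L$ contains a function with small forward error, and none with small auxiliary error. Neural approximation results such as Oko et al. (2023) and Mu et al. (2026) address network size in terms of smoothness or intrinsic dimension, which is a different question.

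### 4.2 Assumptions on the Data Distribution

Dimension-free Lipschitz bounds for the exact score are known under structural conditions, such as weak log-concavity (see Stéphanovitch, 2026). They fail in general, already for the uniform law on $\{\pm\sqrt Me_1\}$. The preprint *Distribution-Free Regularity Bounds for Diffusion Models* (2026) bounds the normalized Jacobian of the exact score by $O(M)$ outside an event of probability $M^{-4}$, and rules out a polylogarithmic bound. Our results apply to all data because we allow the score to be changed.

The closest work on generation is Salmona et al. (2022). They prove that a Lipschitz image of a Gaussian needs a large constant to be multimodal. They also observe experimentally that diffusion models generate such data with a much smaller constant for the score network. Theorem 5 proves a distribution-free form of that observation, and Theorem 1(ii) adapts their concentration obstruction.

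| Data | Function | Normalized Lipschitz constant | Guarantee |
|---|---|---|---|
| Log-concave | Exact score | $1$ | Zero score error |
| Ball of radius $\sqrt M$ | Exact score | Order $M$ in the worst case | Zero score error |
| $\mathbb E\lvert X_0\rvert^2\le M$ | Theorem 3 | $O(1/\delta)$, optimal | $\mathcal E_{\rm fwd}\le\delta M$ |
| Assumption 2 | Theorem 5 | $((\log M)/\delta)^{O(1)}$, with $c\log M$ necessary | $\mathcal E_{\rm fwd},\mathcal E_{\rm aux},W_2^2\le\delta M$ |

*Table 1: Lipschitz constants for fixed $R$ and small fixed $\epsilon$.*

Several tools in the proofs are classical.

- Inf-convolution preserves supersolutions (Lasry and Lions, 1986; Crandall et al., 1992).
- The jump in the estimation error of good codes is discussed by Merhav et al. (2010).
- Lemma 8 rests on the variational description of entropy by drifts (Föllmer, 1985; Lehec, 2013).
- Lemma 9 is the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021). Theis et al. (2022) use such channel simulation for compression with diffusions.
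- Lemma 10 is soft covering (Wyner, 1975).
- The colourings in Lemma 12 are secure sketches in the sense of Dodis et al. (2008).

# Appendix

## A Proof of the Result for the Motivating Example

**Proof of Theorem 1(i).** Let $e(u)=\mathbb E|X_0-\mu_u(U_u)|^2$. This function is nonincreasing, and linear estimation gives $e(u)\le M/(1+u)$. Recoverability gives $e(1)=o(M)$. The identity of Guo et al. (2005) and Fano's inequality give
$$\frac12\int_0^1e(u)\,du=I(X_0;X_0+Z)\ge\Big(\frac12\log2-o(1)\Big)M.$$
Thus the nonnegative function $M/(1+u)-e(u)$ has integral $o(M)$ on $[0,1]$. For fixed $w\in(0,1)$, monotonicity yields
$$e(1-w)\ge\frac1w\int_{1-w}^1e(u)\,du\ge\Big(\frac12-o(1)\Big)M.$$

Take $w=1/(20L)$, $s\in\mathcal S_L$ and $u\in[1,1+w]$. The map $y\mapsto b(u,uy)$ is $2L$-Lipschitz, and $|u^{-1/2}-(1-w)^{-1/2}|\le2w$. Applying this map to $X_0+(1-w)^{-1/2}Z$ gives an estimator of $X_0$. Therefore
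$$\sqrt{e(1-w)}\le\|X_0-b(u,U_u)\|_2+\tfrac15\sqrt M.$$
For large $M$, uniformly in $s$ and $u$, it follows that
$$\mathbb E|\mu_u(U_u)-b(u,U_u)|^2=\mathbb E|X_0-b(u,U_u)|^2-e(u)\ge M/4.$$
Integrating over $[1,1+w]\subset[\tau_T,\tau_\epsilon]$ in (4) proves the claim. ∎

**Proof of Theorem 1(ii).** The times $u_-=10^{-3}$ and $u_+=400$ lie in $[\tau_T,\tau_\epsilon]$. For $x\in\mathcal C_M$, let $D_x$ be the ball with centre $u_+x$ and radius $41\sqrt M$. Distinct balls are at distance at least $100\sqrt M$.

Let $Q$ be the law of (3). Choose $x^*(v)$ to maximize $Q(V_{u_+}\in D_x\mid V_{u_-}=v)$, breaking ties in a fixed order. Define
$$E=\Big\{V_{u_+}\notin\bigcup_{x\ne x^*(V_{u_-})}D_x\Big\}.$$

*The event $E$ is unlikely under $P^*$.* Use the constant drift $X$ from Section 2 and the bound $\mathbb P(|Z|>2\sqrt M)\le e^{-M/2}$. Outside an event of probability $2e^{-M/2}$, we have $|V_{u_-}|\le\sqrt M/10$ and $V_{u_+}\in D_X$. When $|V_{u_-}|\le\sqrt M/10$, every atom of the conditional law of $X$ is at most $e^{M/5}/|\mathcal C_M|\le e^{-M/10}$. Hence $P^*(E)\le3e^{-M/10}$.

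*The event $E$ is likely under $Q$.* Condition on $V_{u_-}=v$. We have $\int_{u_-}^{u_+}(L+1)u^{-1}du\le26L$. By Grönwall's inequality, $V_{u_+}$ is a $20e^{26L}$-Lipschitz function of the noise in the Cameron–Martin norm. The Gaussian Poincaré inequality gives
$$\operatorname{Var}F(V_{u_+})\le400e^{52L}\le400M^{0.52}$$
for every $1$-Lipschitz $F$.

Suppose that the balls other than $D_{x^*(v)}$ have total conditional mass above $1/2$. List all balls by decreasing mass and assign them alternately to two groups. Each group has mass at least $1/4$. The distance to the first group then has variance at least $(100\sqrt M)^2/16=625M$, a contradiction. Hence $Q(E)\ge1/2$.

Girsanov's theorem and data processing now give, for large $M$,
$$\mathcal E_{\rm aux}(s)\ge\mathrm{KL}(Q\|P^*)\ge Q(E)\log\frac1{P^*(E)}-\log2\ge\frac M{25}.\qquad∎$$

## B Proof of the Forward Estimate in the General Case

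**Proof of Theorem 3.** Write $\mathcal A=\Delta-x\cdot\nabla$ and $\lambda_t=1/(L\tau_t)=(e^{2t}-1)/L$. The smooth function $f$ satisfies
$$\partial_tf=\mathcal Af+|\nabla f|^2,\qquad\nabla^2f_t(x)=-\tau_tI+\frac{m_t^2}{\sigma_t^4}\operatorname{Cov}(X_0\mid X_t=x)\succeq-\tau_tI.$$

**Lipschitz bounds.** The minimization in (5) is strongly convex. Its solution $y$ satisfies $y+\lambda_t\nabla f_t(y)=x$, and it is smooth in $(t,x)$ by the implicit function theorem. With $H=\nabla^2f_t(y)$,
$$\nabla\varphi_t(x)=\nabla f_t(y),\qquad\nabla^2\varphi_t(x)=H(I+\lambda_tH)^{-1}\preceq H.$$
Set $\psi=(1-1/L)\varphi$. The same formula gives $-\tau_tI\preceq\nabla^2\psi_t\preceq(L-1)\tau_tI$. Since $1+\tau_t=\sigma_t^{-2}$, we obtain $s_L\in\mathcal S_L$. By (2), the associated field satisfies $0\preceq\nabla b\preceq L\sigma_t^2I$.

**The supersolution property.** Differentiate the minimum in time and use $y=x-\lambda_t\nabla\varphi_t(x)$:
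$$\partial_t\varphi=\Delta f(y)-y\cdot\nabla\varphi+|\nabla\varphi|^2-\tfrac12\dot\lambda|\nabla\varphi|^2\ge\mathcal A\varphi+\big(1+\lambda-\tfrac12\dot\lambda\big)|\nabla\varphi|^2.$$
The last coefficient equals $1-1/L$. Multiplying by $1-1/L$ gives
$$\partial_t\psi\ge\mathcal A\psi+|\nabla\psi|^2.\tag{6}$$

**Integration along the forward process.** On $[\epsilon,T]$, the functions $\psi$, $\mathcal A\psi$ and $|\nabla\psi|^2$ grow at most quadratically. Gaussian integration by parts gives $\mathbb E\mathcal A\psi_t(X_t)=-\mathbb E\langle\nabla\psi_t,\nabla f_t\rangle(X_t)$. Hence Itô's formula and (6) yield
$$\mathbb E\psi_T(X_T)-\mathbb E\psi_\epsilon(X_\epsilon)\ge\int_\epsilon^T\mathbb E\big[|\nabla\psi_t|^2-2\langle\nabla\psi_t,\nabla f_t\rangle\big](X_t)\,dt.$$
Add de Bruijn's identity $\mathbb Ef_\epsilon(X_\epsilon)-\mathbb Ef_T(X_T)=\int_\epsilon^T\mathbb E|\nabla f_t(X_t)|^2dt$ to obtain
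$$\mathcal E_{\rm fwd}(s_L)\le\mathbb E(f_\epsilon-\psi_\epsilon)(X_\epsilon)-\mathbb E(f_T-\psi_T)(X_T).\tag{7}$$

**The boundary terms.** The lower bound on $\nabla^2f_t$ implies $0\le f_t-\varphi_t\le|\nabla f_t|^2/(2(L-1)\tau_t)$. Consequently
$$\frac{f_t}L\le f_t-\psi_t\le\frac1L\Big(f_t+\frac{|\nabla f_t|^2}{2\tau_t}\Big).$$
Since $\mathbb Ef_T(X_T)=\mathrm{KL}(p_T\|\pi_\infty)\ge0$, the last term in (7) may be dropped. Convexity of relative entropy gives
$$\mathbb Ef_t(X_t)\le\tfrac12\big(m_t^2\,\mathbb E|X_0|^2-Mm_t^2+M\log\sigma_t^{-2}\big).$$
Also $\nabla f_t(X_t)=\mathbb E[m_tX_0-m_t^2\sigma_t^{-1}Z\mid X_t]$, so
$$\frac{\mathbb E|\nabla f_t(X_t)|^2}{2\tau_t}\le\tfrac12\big(\sigma_t^2\,\mathbb E|X_0|^2+Mm_t^2\big).$$
Adding these two bounds at $t=\epsilon$ proves the theorem. ∎

## C Proof of the Sampling Estimate in the General Case

Throughout this appendix, $K$ denotes a quantity bounded by a fixed universal power of $A$, and it may change from line to line. In particular $R,\tau_\epsilon,\log M\le K$. Set $\eta=A^{-C_1}$, where $C_1$ is large compared with the exponents hidden in $K$. Those exponents do not depend on $C_1$. The other parameters are given in Table 2 (Appendix D).

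We choose the constant $C$ of Theorem 5 last, so that $M\ge\eta^{-1000}$ and $\tau_T\le h_0$. In particular $\log(1/\eta)\le K$, and $M$ exceeds any prescribed universal constant. An event is *rare* if its probability is at most $e^{-c\log^2M}$. A union of $O(M^2)$ rare events has probability at most $M^{-10}$.

### C.1 Preliminary Estimates

The five lemmas below are proved in Appendix C.3. The first bounds the auxiliary error in terms of energy and the terminal law. Put
$$\mathcal H=\int_{\tau_T}^{\tau_\epsilon}\mathbb E|\mu_u(U_u)|^2du.$$

**Lemma 8.** *Let $V$ solve (3) with $b(u,V_u)$ replaced by a bounded progressively measurable drift $\alpha_u$. Define*
$$\mathcal G=\tfrac12\mathbb E\!\int|\alpha_u|^2du+\mathbb E\Lambda_{\tau_T}(V_{\tau_T})-\mathbb E\Lambda_{\tau_\epsilon}(V_{\tau_\epsilon}).$$
*Then $\frac12\mathbb E\int|\alpha_u-\mu_u(V_u)|^2du\le\mathcal G$ and $\mathrm{KL}(\mathcal L(V)\|P^*)\le\mathcal G$. Moreover,*
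$$\mathcal G\le\tfrac12\Big(\mathbb E\!\int|\alpha_u|^2du-\mathcal H\Big)+\|X_0\|_2\,W_2\big(\mathcal L(V_{\tau_\epsilon}),\mathcal L(U_{\tau_\epsilon})\big)+\tfrac14M\tau_T^2.$$

A *codebook* of variance $\nu$ consists of independent vectors $Z_1,Z_2,\ldots\sim\mathcal N(0,\nu I)$ and the arrival times of an independent unit-rate Poisson process.

**Lemma 9.** *There is an index $I$, measurable in the codebook and in a vector $x$, such that $Z_I\sim\mathcal N(x,\nu I)$ for each fixed $x$. If $|x|^2/\nu\le\lambda$, then $\mathbb P(I>4^\lambda)\le3e^{-\lambda/8}$.*

**Lemma 10.** *Let $Q$ be a random probability measure with mean $\bar Q$. Suppose that $\mathbb E\,\mathrm{KL}(Q\|P)\le\mathcal I$ for a fixed probability measure $P$. The average $\hat Q$ of $2^\ell$ independent copies of $Q$ satisfies*
$$\mathbb E\int d|\hat Q-\bar Q|\le\frac{4(\mathcal I+1)}{\ell\log2}+2^{-\ell/4}.$$

A *grid* is a set $o+r\mathbb Z$, and its *cells* are the intervals between consecutive points. The next lemma describes three drifts for a single coordinate $x$ driven by standard Brownian noise.

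**Lemma 11.**

*(a) Sharpening. Let $y$ be the signed distance from $x$ to the nearest grid point. Apply the drift*
$$\frac\Gamma{h_0}\operatorname{sign}(y)\big(2a-\big||y|-2a\big|\big)_+$$
*for time $h_0$, followed by zero drift for time $(J+1)h_0$. Outside a rare event, $x$ spends the second period in one cell, at distance at least $a$ from the grid. The drift always has absolute integral at most $r$ and energy at most $K$. If $o$ is uniform on $[0,r)$ and independent of the starting point and noise, the expected energy is at most $Ka/r$.*

*(b) Resetting. Let $h/2\le u''-u'\le\tau_\epsilon$ and $|x_{u'}|\le6a$. On $[u',u'']$, apply the drift $-[x]/(u''-u+h_0)$, where $[x]$ is $x$ clipped to $[-1/\eta,1/\eta]$. Outside a rare event, $|x_{u''}|\le a$. The expected energy is at most $K$.*

*(c) Holding. Start with $2a\le|x|\le6a$, and apply the drift $\Gamma x/\max(x^2,a^2)$ for time at most $\tau_\epsilon$. Outside a rare event, $|x|>a$ throughout. The expected energy is at most $K$.*

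For each $j\ge1$, fix $2^j$ words in $\{\pm1\}^{8j}$ with pairwise Hamming distance at least $2j$. Greedy selection provides them, because a Hamming ball of radius $2j$ has relative size at most $e^{-j}$.

A *$j$-bit register* is a set of $8j$ coordinates. It *holds* a value with word $\xi$ if $\xi_ix_i\ge a$ in all its coordinates. States in which the register holds different values are at distance at least $a\sqrt j$.

The last lemma says that a Lipschitz drift can evaluate an arbitrary function of the cells occupied by the state.

**Lemma 12.** *Consider at most $M$ input coordinates with a grid, and at most $M$ other target coordinates. Let $\Phi$ be any map from input cell vectors to target vectors with entries in $\{-1,0,1\}$. There are a workspace of at most $K\zeta M$ further coordinates, independent of the grid and of $\Phi$, and $J+1$ vector fields with the following properties.*

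*The fields are $K/(h_0\sqrt\zeta)$-Lipschitz. They act only on the workspace and targets, with components bounded by $4a/h_0$.*

*Apply them successively, each for time $h_0$, in the presence of additive noise. Suppose that the inputs stay in fixed cells, at distance at least $a$ from the grid. Suppose also that without the drift every workspace coordinate would stay in $[-2a,2a]$. Then the drift displaces the targets by $4a\Phi(\text{input cells})$, and each workspace coordinate by at most $4a$.*

### C.2 Proof of the Main Result

**Proof of Theorem 5.** Reserve as *scratch coordinates* the $\lceil\eta^{1/4}M\rceil$ coordinates of $X_0$ with smallest second moments. Call the others *main coordinates*. A prime denotes the main part of a vector and a double prime its scratch part. Then
$$\mathbb E|X_0''|^2\le K\eta^{1/4}M.$$
Let $\mu'$ and $\mathcal H'$ be defined from the law of $X_0'$. Conditional Jensen's inequality gives $\mathcal H'\le\mathcal H$.

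Steps 1–4 construct an accurate process on the main coordinates that uses a short memory. Step 5 stores this memory in the scratch coordinates. Step 6 turns the result into a Lipschitz drift.

**Step 1: a reference process and a schedule.** Apply Theorem 3 to $X_0'$ with $L=L_0$, up to localization time $2\tau_\epsilon$. Project the associated field onto the ball of radius $\sqrt{L_0M}$, and call the result $b'$. This projection moves a vector $x$ by at most $|x|^2/\sqrt{L_0M}$. Assumption 2 therefore gives
$$\int_0^{2\tau_\epsilon}\mathbb E|\mu'_u(U'_u)-b'(u,U'_u)|^2du\le KM/L_0.\tag{8}$$

Put $\kappa=1+\eta^2$ and define
$$\Xi_u=U'_{\kappa u},\qquad g_u=\kappa\mu'_{\kappa u}(\Xi_u),\qquad\beta(u,x)=\kappa b'(\kappa u,x).$$
The process $\Xi$ has drift $g$ and noise variance $\kappa$ per unit time. The field $\beta$ is $2L_0$-Lipschitz and bounded by $2\sqrt{L_0M}$. The extra noise variance $\eta^2$ will make corrections cheap to describe.

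Let $u_k=\tau_T+h_0+kh$ for $0\le k\le N$, so that $u_N=\tau_\epsilon$. Define the *schedule* $S=(S_k)_{0\le k<N}$ by
$$S_k=\min\Big\{M,\Big\lceil\int_{u_k}^{u_{k+1}}|g_u-\beta(u,\Xi_u)|^2du\Big\rceil\Big\}.$$
Call $S$ *admissible* if $\sum_kS_k\le\eta^3M$. By (8) and Markov's inequality,
$$\mathbb P(S\text{ is inadmissible})\le K\eta^4.\tag{9}$$

We use Girsanov's theorem under finite entropy (Föllmer, 1985; Léonard, 2012). For a diffusion with noise variance $\kappa$, a change of path measure with relative entropy $H$ adds a drift of expected energy at most $2\kappa H$. Apply this to the conditional law of $\Xi$ given each value of $S$. The entropy of $S$ is at most $N\log(M+1)$. Hence, in the filtration generated by $S$ and $\Xi$,
$$d\Xi_u=(g_u+v_u)\,du+d\widehat W_u,\qquad\mathbb E\int_{u_0}^{u_N}|v_u|^2du\le4N\log(M+1),\tag{10}$$
where $\widehat W$ is a Brownian motion of variance $\kappa$.

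For admissible $S$, set $S_{-1}=0$ and
$$\rho_k=\sqrt{hS_{k-1}}+h\eta^3\sqrt M,\qquad\ell_k=\Big\lceil\frac{2\rho_k^2}{\eta^2h}\Big\rceil.$$
Then
$$\ell_k\ge h\eta^4M,\qquad\sum_{k<N}\ell_k\le5\eta M,\qquad\sum_{k<N}\rho_k\le K\eta\sqrt M.\tag{11}$$

**Step 2: a process with messages.** Draw a *seed* $\Theta$, independent of the initial value and of $B$. Its independent components are:

- a schedule $S$ with the law above;
- grid offsets $o_1,\dots,o_N$, uniform on $[0,r)$;
- variables $G_0,\dots,G_{N-1}$, uniform on $[0,1]$;
- for each $k<N$, a codebook $(Z_{k,i})_i$ of variance $\eta^2h$.

We construct $dV'=\alpha\,du+dB'$ with the initial law in (3), together with copies $\Xi^k$ of the reference path. If $S$ is inadmissible, set $\alpha=0$, and let every $\Xi^k$ be one path drawn from the conditional law given $S$.

If $S$ is admissible, set $\alpha=0$ before $u_0$, and put $q_0=z_0=0$. For $k\ge1$, let $q_k$ be the vector of centres of the cells of $o_k+r\mathbb Z$ that contain the coordinates of $V'_{u_k}$. Round $k$ occupies $[u_k,u_{k+1}]$ and is defined as follows.

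1. *Redraw the reference path.* For $k=0$, use $G_0$ to draw $\Xi^0_{u_0}$ given $S$. For $k\ge1$, use $G_k$ to draw $\Xi^k|_{[u_0,u_k]}$ from the conditional law of $\Xi^{k-1}|_{[u_0,u_k]}$ given $(S,q_k+z_k)$. Put
$$c_k=\Xi^k_{u_k}-q_k-z_k.$$

2. *Choose a message.* Apply Lemma 9 to $c_k$ and the $k$th codebook, obtaining $I_k$. Put $i_k=I_k$ if $I_k\le2^{\ell_k}$, and $i_k=1$ otherwise. Set $z_{k+1}=z_k+Z_{k,i_k}$.

3. *Move $V'$.* Use zero drift for the first $(J+1)h_0$ units of time (the *writing phase*). Then use the drift $\beta(u,V'_u+z_{k+1})$ until time $u_{k+1}-h_0$ (the *running phase*). For the last $h_0$ units, apply the drift of Lemma 11(a) with offset $o_{k+1}$ to each main coordinate (the *sharpening phase*).

4. *Extend the reference path.* Using an independent Brownian bridge, construct a path $\widetilde B$ on the round with
$$\eta(\widetilde B_{u_{k+1}}-\widetilde B_{u_k})=Z_{k,I_k}-c_k.$$
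Extend $\Xi^k$ to $u_{k+1}$ by the conditional law of the next segment in (10), given $S$, the past path and the increments of $\widehat W$. For those increments, substitute the increments of $B'+\eta\widetilde B$.

The $k$th codebook is not used before item 2. By Lemma 9, the increments of $B'$ and $\widetilde B$ on the round are therefore independent standard Brownian increments, independent of everything used up to item 1. By induction, $(S,\Xi^k)$ has the law of $(S,\Xi)$ up to time $u_{k+1}$. On round $k$ it satisfies (10) with noise $B'+\eta\widetilde B$.

The purpose of item 1 is the following property:
$$\text{given }\Theta,\text{ the message }i_k\text{ is a function of }q_k\text{ and }i_0,\dots,i_{k-1}.\tag{12}$$

**Step 3: accuracy of this process.** Let $E_k$ be the event that $S$ is admissible and at least one of the following fails:
$$|c_k|\le\rho_k,\qquad i_k=I_k,\qquad|V'_{u_k}-q_k|\le r\sqrt M,$$
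$$\int_{u_k}^{u_{k+1}}|v_u|^2du\le\sqrt M,\qquad\eta\sup_{u\in[u_k,u_{k+1}]}|\widetilde B_{u_{k+1}}-\widetilde B_u|\le\sqrt{hM}.$$
Here and below, $g$ and $v$ are evaluated on $\Xi^k$. The third condition is automatic for $k\ge1$. Lemma 9, (10), (11) and Gaussian tail bounds give
$$\mathbb P(E_k)\le\mathbb P(S\text{ admissible},\ |c_k|>\rho_k)+\eta^{100}.\tag{13}$$
For $k=0$, the first term is at most $\eta^{100}$. Indeed, $c_0$ is distributed as $U'_{\kappa u_0}$, while $u_0\le2\eta^{98}$ and $\rho_0\ge\eta^{25}\sqrt M/2$.

Suppose that $S$ is admissible and $E_k$ does not occur. For $u$ in round $k$,
$$\Xi^k_u-V'_u-z_{k+1}=q_k-V'_{u_k}+\int_{u_k}^u(g+v-\alpha)-\eta(\widetilde B_{u_{k+1}}-\widetilde B_u).\tag{14}$$
Split the integrand as $(g-\beta(\cdot,\Xi^k))+v+(\beta(\cdot,\Xi^k)-\alpha)$. The three integrals have norms at most
$$\sqrt{hS_k},\qquad\sqrt h\,M^{1/4}\le r\sqrt M,\qquad4h\sqrt{L_0M}+r\sqrt M.$$
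Thus (14) has norm at most $C\sqrt{hM}$. During the running phase, this implies
$$|\beta(u,\Xi^k_u)-\alpha_u|\le CL_0\sqrt{hM}\le C\eta^4\sqrt M.\tag{15}$$
Now insert (15) into (14) at $u=u_{k+1}$, where the Brownian term vanishes:
$$|\Xi^k_{u_{k+1}}-q_{k+1}-z_{k+1}|\le\sqrt{hS_k}+C\big(h\eta^4+r+(J+2)h_0\sqrt{L_0}\big)\sqrt M\le\rho_{k+1}.$$
The redraw preserves the joint law of this difference and $S$. Hence (13) gives $\mathbb P(E_{k+1})\le\mathbb P(E_k)+\eta^{100}$, and
$$\mathbb P\Big(\bigcup_kE_k\Big)\le(N+1)^2\eta^{100}\le\eta^{50}.\tag{16}$$

We next bound the energy. A change of time gives $\int_{u_0}^{u_N}\mathbb E|g_u|^2du\le\mathcal H'+K\eta^2M$. The running phases are controlled by (8), (15), (16) and the bound on $\beta$. The sharpening phases contribute at most $NKMa/r\le K\eta M$. Therefore
$$\mathbb E\int|\alpha_u|^2du\le\mathcal H'+K\eta M.\tag{17}$$

For the terminal value, suppose first that $S$ is admissible and no $E_k$ occurs. Then
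$$z_N=\sum_kc_k+\eta\sum_k(\widetilde B_{u_{k+1}}-\widetilde B_{u_k}).$$
By (11) and (14), this event contributes at most $K\eta^2M$ to $\mathbb E|V'_{\tau_\epsilon}-\Xi^{N-1}_{\tau_\epsilon}|^2$.

On the inadmissible event, $V'$ has no drift. Since $\|\Xi_{\tau_\epsilon}\|_4\le K\sqrt M$, Cauchy–Schwarz and (9) give the same bound there. On $\bigcup_kE_k$, use (16) and $\|V'_{\tau_\epsilon}\|_4\le K\sqrt{L_0M}$. Finally, $\|U'_{\kappa\tau_\epsilon}-U'_{\tau_\epsilon}\|_2\le K\eta\sqrt M$. Altogether,
$$W_2\big(\mathcal L(V'_{\tau_\epsilon}),\mathcal L(U'_{\tau_\epsilon})\big)\le K\eta\sqrt M.\tag{18}$$

**Step 4: reduction to finitely many seeds.** Let $Q_\Theta$ be the conditional law of $V'_{\tau_\epsilon}$ given $\Theta$, and let $\bar Q=\mathbb EQ_\Theta$. Apply Lemma 8 on the main coordinates, conditionally on $\Theta$. The average of the conditional quantities $\mathcal G$ is the unconditional one, which is at most $K\eta M$ by (17) and (18). Thus
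$$\mathbb E\,\mathrm{KL}(Q_\Theta\|P)\le K\eta M$$
for a fixed probability measure $P$.

Set $\ell=\lceil\sqrt\eta M\rceil$. Draw independent seeds $\Theta_y$, indexed by *labels* $y\in\{\pm1\}^\ell$, and put $\hat Q=2^{-\ell}\sum_yQ_{\Theta_y}$. By Lemma 10, the measure $\nu=\mathbb E(\bar Q-\hat Q)_+\le\bar Q$ has mass at most $K\sqrt\eta$. The coupling in (18) and the fourth moment of $U'_{\tau_\epsilon}$ give $\int|x|^2d\nu\le K\eta^{1/4}M$. Since $\mathbb E\hat Q=\bar Q$,
$$\mathbb EW_2^2(\hat Q,\bar Q)\le2\,\mathbb E\int|x|^2\,d|\hat Q-\bar Q|=4\int|x|^2d\nu\le K\eta^{1/4}M.$$

The conditional expected energy of each seed is at most $M^2$. By Chebyshev's inequality, its average over the labels is within $1$ of its mean with probability at least $3/4$. Together with Markov's inequality, this lets us fix the seeds so that, for an independent uniform label,
$$\mathbb E\int|\alpha_u|^2du\le\mathcal H+K\eta M,\qquad W_2^2\big(\mathcal L(V'_{\tau_\epsilon}),\mathcal L(U'_{\tau_\epsilon})\big)\le K\eta^{1/4}M.\tag{19}$$

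**Step 5: storing the label and the messages.** Among the scratch coordinates, allocate:

- $\ell$ *coin coordinates*;
- an $\ell$-bit register for the label;
- a pool of $\lceil40\eta M\rceil$ coordinates;
- the workspace of Lemma 12.

These fit because $\eta$ is small. For each label with an admissible seed, (11) allows us to place disjoint $\ell_k$-bit registers, one for each message, in the pool.

Define a process on all $M$ coordinates as follows, with zero drift wherever none is specified.

On $[\tau_T,u_0]$, sharpen the coin coordinates with the grid $r\mathbb Z$. Let $y$ be their signs at time $u_0$. By symmetry, $y$ is uniform. It is independent of the initial value and noise of the main coordinates, which follow Step 2 with seed $\Theta_y$.

In writing phase $0$, apply Lemma 12 with the coins as inputs, to write the words of $y$ and $i_0$ into their registers. In writing phase $k\ge1$, apply it with the main coordinates as inputs, to write the word of $i_k$. By (12), the required map $\Phi$ is determined by $(y,i_0,\dots,i_{k-1})$.

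Once a label or message register has been written, apply the holding drift to it until the end. Reset the workspace in every running phase. Reset the register of $i_k$, for $k\ge1$, only once, over the interval from the start of running phase $0$ to the end of running phase $k-1$. This is possible because the label determines the schedule in advance. For an inadmissible seed, only the label is written and held.

Outside a rare event, every coordinate starts in $[-a,a]$. Likewise, every coordinate of $B$ oscillates by at most $a$ over each sharpening phase together with the writing phase that follows it. Lemmas 11 and 12 now apply inductively. Outside an event of probability $M^{-10}$:

- all inputs remain in their cells, with margin $a$, while they are read;
- every written register receives the correct signs, with magnitudes in $[2a,6a]$;
- every label or message register holds its value from then on.

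Call this the *good event*.

Each coin, label or pool coordinate has expected energy at most $K$ on the good event. Each workspace coordinate has expected energy at most $K$ per round. The total for the scratch coordinates is therefore at most
$$K(\ell+\eta M+N\zeta M)\le K\sqrt\eta\,M.\tag{20}$$

**Step 6: a Lipschitz drift.** Let $w$ denote the *memory*, consisting of the label and the messages already written. The drift in Step 5 has the form $F_w(u,V_u)$. By Table 2 and Lemmas 11 and 12, every $F_w(u,\cdot)$ is $\eta^{-200}$-Lipschitz and bounded by $\eta^{-200}\sqrt M$.

For a nonempty memory $w$, let $D_w$ be the set of states whose registers hold $w$. Two distinct memories at the same time either have different labels, or have the same register layout and differ in a message. By (11), their sets are at distance at least
$$D=a\sqrt{h\eta^4M}.$$
Hence at each point at most one of the cutoffs
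$$\chi_w(x)=\big(1-2\operatorname{dist}(x,D_w)/D\big)_+$$
is nonzero.

Let $b^\circ$ be the projected field of (8), now constructed for the full vector $X_0$. Before the label has been written, set $b=F_\varnothing$. Afterwards, set
$$b(u,x)=b^\circ(u,x)+\sum_w\chi_w(x)\big(F_w(u,x)-b^\circ(u,x)\big),$$
where the sum runs over the memories possible at time $u$. This field is $\eta^{-300}$-Lipschitz in $x$ and bounded by $M$. The corresponding function $s$ thus lies in $\mathcal S_{A^C}$ for large enough $C$.

On the good event, the process of Step 5 lies in $D_w$ whenever its memory is $w\neq\varnothing$. It therefore solves (3) with this $b$. Since the noise is additive and $b$ is Lipschitz, it coincides there with the solution $V$ of (3). The complementary event contributes at most $K$ to all energies and second moments below.

**Upper bounds on $W_2$ and $\mathcal E_{\rm aux}$.** By (20), $\mathbb E|V''_{\tau_\epsilon}|^2\le K\eta^{1/4}M$. The choice of the scratch coordinates gives the same bound for $U''_{\tau_\epsilon}$. With (19) and (20), we obtain
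$$W_2^2\big(\mathcal L(V_{\tau_\epsilon}),\mathcal L(U_{\tau_\epsilon})\big)\le K\eta^{1/4}M,\qquad\mathbb E\int|b(u,V_u)|^2du\le\mathcal H+K\sqrt\eta\,M.$$
Lemma 8 and (4) give $\mathcal E_{\rm aux}(s)\le K\eta^{1/8}M$. Returning to the original coordinates multiplies $W_2$ by $\sigma_\epsilon^2/m_\epsilon\le e$.

**Upper bound on $\mathcal E_{\rm fwd}$.** We may multiply all words of the label code coordinatewise by a fixed sign vector without affecting the preceding estimates. Choose this vector uniformly at random.

If $\chi_w(x)>0$, the signs of $x$ in the label register differ from a label word in fewer than $\ell/4$ places. For fixed $x$, Hoeffding's inequality bounds the probability of this by $2^\ell e^{-3\ell}\le e^{-2\ell}$. We can therefore fix the sign vector so that
$$\int\mathbb P\Big(\sum_w\chi_w(U_u)>0\Big)du\le Ke^{-2\ell}.$$
By (8), the times after the label has been written contribute at most $KM/L_0$ to $\mathcal E_{\rm fwd}$.

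The earlier period has length at most $Kh_0$. During it, $b$ acts only on scratch coordinates, and its energy along any path is at most $K$ per coordinate. Hence $\mathcal E_{\rm fwd}(s)\le K\eta^{1/4}M$.

Taking $C_1$ large makes all three errors at most $\delta M$. The last assertion of the theorem follows from $W_2(p_\epsilon,\pi_{\mathsf D})\le\sigma_\epsilon(R+1)\sqrt M$ and $\sigma_\epsilon^2\le2\epsilon$. ∎

### C.3 Proof of the Preliminary Results

**Proof of Lemma 8.** We have
$$\langle v,\mathbb EX_0\rangle-\tfrac u2\mathbb E|X_0|^2\le\Lambda_u(v)\le\frac{|v|^2}{2u},$$
so $\mathcal G$ is finite. By (1), the drift of $\Lambda_u(V_u)$ is $\frac12|\alpha_u|^2-\frac12|\alpha_u-\mu_u(V_u)|^2$. Localization and Fatou's lemma, using the lower bound on $\Lambda$, give the first inequality.

The relative entropy of $\mathcal L(V)$ with respect to the driftless process is at most half the expected energy. The density of $P^*$ then gives the second inequality.

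For the third, note that $e^{\Lambda_u}$ is the density of $\mathcal L(U_u)$ with respect to $\mathcal N(0,uI)$. Gibbs' inequality gives
$$\mathbb E\Lambda_{\tau_T}(V_{\tau_T})\le\mathrm{KL}\big(\mathcal L(V_{\tau_T})\,\|\,\mathcal N(0,\tau_TI)\big)\le M\tau_T^2/4.$$
It also gives $\mathbb E\Lambda_{\tau_T}(U_{\tau_T})\ge0$. Itô's formula along $U$ therefore yields $\mathbb E\Lambda_{\tau_\epsilon}(U_{\tau_\epsilon})\ge\mathcal H/2$. Finally, for an optimal coupling, convexity of $\Lambda_{\tau_\epsilon}$ gives
$$\mathbb E\Lambda_{\tau_\epsilon}(V_{\tau_\epsilon})\ge\mathbb E\Lambda_{\tau_\epsilon}(U_{\tau_\epsilon})-\|X_0\|_2\,\|V_{\tau_\epsilon}-U_{\tau_\epsilon}\|_2.\qquad∎$$

**Proof of Lemma 9.** Let $t_i$ be the arrival times, and let $f$ be the density of $\mathcal N(x,\nu I)$ with respect to $\mathcal N(0,\nu I)$. Choose $I$ to minimize $t_i/f(Z_i)$.

The points $(t_i/f(Z_i),Z_i)$ form a Poisson process with intensity $\mathrm{Leb}\otimes\mathcal N(x,\nu I)$. Hence $Z_I$ has the required law and is independent of the standard exponential variable $t_I/f(Z_I)$. Given the selected point, the number of earlier arrivals is Poisson with mean at most $t_I$. Thus $\mathbb E[I\mid Z_I]\le1+f(Z_I)$.

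The variable $\log f(Z_I)$ is Gaussian, with mean at most $\lambda/2$ and variance at most $\lambda$. It exceeds $\lambda$ with probability at most $e^{-\lambda/8}$. Markov's inequality gives
$$\mathbb P(I>4^\lambda)\le e^{-\lambda/8}+2(e/4)^\lambda\le3e^{-\lambda/8}.\qquad∎$$

**Proof of Lemma 10.** Split $f=dQ/dP$ according to whether $f>2^{\ell/2}$. Since $f\log f\ge-1$, the upper part has expected mass at most $2(\mathcal I+1)/(\ell\log2)$. It contributes at most twice this amount to the error.

At each point, the average of $2^\ell$ copies of the lower part has variance at most $2^{-\ell/2}\mathbb Ef$. Integrating the square root against $P$ gives at most $2^{-\ell/4}$. ∎

**Proof of Lemma 11.** Since $(J+2)h_0\le Ca^2/\log^3M$, a Brownian oscillation larger than $a$ over this length of time is rare.

(a) Suppose that $|y|<2a$ throughout the first period. Then $y$ agrees with the solution of the linear equation with drift $\Gamma y/h_0$. The terminal value of that solution is Gaussian with variance $h_0(e^{2\Gamma}-1)/(2\Gamma)$. This event therefore has probability at most $Ke^{-\Gamma}$.

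Otherwise $|y|\ge2a$ at some time. The drift never points towards the nearest grid point, so $|y|\ge a$ afterwards unless the noise oscillates by more than $a$.

The drift is bounded by $2a\Gamma/h_0$. Its absolute integral is thus at most $2a\Gamma\le r$, and its energy is at most $4\Gamma^4$. If $|y|>5a$ initially, the energy vanishes outside a rare event. For a uniform offset, $|y|\le5a$ has probability at most $10a/r$.

(b) Without clipping,
$$\frac{x_u}{u''-u+h_0}=\frac{x_{u'}}{u''-u'+h_0}+\int_{u'}^u\frac{dB_v}{u''-v+h_0}.$$
So $x_{u''}$ is Gaussian, with mean at most $a/2$ in absolute value and variance at most $h_0$. The expected energy is at most $72a^2/h+\log(1+\tau_\epsilon/h_0)\le K$. Integration by parts gives $|x_u|\le6a+2\sup_v|B_v-B_{u'}|$. Clipping is therefore active only on a rare event, whose contribution to the expected energy is at most $1$.

(c) Until $|x|$ reaches $a$, the process $|x|^{1-2\Gamma}$ is a bounded local martingale. The probability of reaching $a$ is thus at most $2^{1-2\Gamma}$.

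Let $F(x)=\int_0^xy/\max(y^2,a^2)\,dy$, so that the drift is $\Gamma F'$. We have $F''\ge-(F')^2$ almost everywhere and $0\le F(x)\le\log(1+x^2/a^2)$. By Itô's formula, the expected energy is at most $2\Gamma\,\mathbb EF(x_{\rm end})$. This is at most $K$, by Jensen's inequality and $\mathbb Ex_{\rm end}^2\le36a^2+(2\Gamma+1)\tau_\epsilon$. ∎

**Proof of Lemma 12.** Arrange the inputs in a binary tree of blocks. The blocks at level $j$ have $n_j=2^j\lfloor1/\zeta\rfloor$ coordinates, except that the last may be shorter. Level $J$ has a single block. Index the cells by integers.

For $j\ge1$, colour the cell vectors of each block so that distinct vectors at squared distance below $\zeta n_j$ have different colours. An integer vector of squared norm below $\zeta n_j$ is a sum of $\lfloor\zeta n_j\rfloor$ vectors from $\{0,\pm e_1,\pm e_2,\dots\}$. Greedy colouring therefore needs at most $(4M+1)^{\zeta n_j}$ colours.

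Give each such block a register of $\lceil\zeta n_j\log_2(4M+1)\rceil$ bits. These registers form the workspace, whose size is at most $K\zeta M$.

Call a state of a block and its register *valid* if all its inputs have margin $a$ from the grid and the register holds the colour of their cell vector. At level $0$, only the margin is required. We claim that
$$\text{valid level-}j\text{ states with different cell vectors are at distance at least }a\sqrt{\zeta n_j}.\tag{21}$$
If the colours differ, the register provides this distance. Otherwise the cell vectors $q,\bar q$ satisfy $|q-\bar q|^2\ge\zeta n_j$, which also holds at level $0$ because $\zeta n_0\le1$. The margins then give $|x-\bar x|\ge a|q-\bar q|$. This proves (21).

For $1\le j\le J$, the $j$th field acts on the registers of level $j$. When the children of a block are valid, set the field equal to $4a/h_0$ times the word of the block's colour. This value has norm at most $Ka\sqrt{\zeta n_j}/h_0$. By (21), it is a $K/h_0$-Lipschitz function of the children's states.

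Extend this function by Kirszbraun's theorem, and clip each component to $[-4a/h_0,4a/h_0]$. Different blocks have disjoint arguments and disjoint outputs, so the whole field is $K/h_0$-Lipschitz.

The last field acts on the targets. It equals $(4a/h_0)\Phi$ when the root block is valid, and it is extended in the same way. By (21) and $n_J\ge M$, its Lipschitz constant is at most $8/(h_0\sqrt\zeta)$.

Under the hypotheses of the lemma, level $0$ is valid throughout. If level $j-1$ is valid during stage $j$, that stage adds $4a$ times the correct word to each register of level $j$. Level $j$ is then valid for the remaining stages. Induction on $j$ completes the proof. ∎

## D Table of Constants

| Constant | Value | Role |
|---|---|---|
| $\eta$ | $A^{-C_1}$ | Accuracy parameter |
| $L_0$ | $\eta^{-7}$ | Lipschitz constant used in Theorem 3 |
| $r$ | $\eta^{26}$ | Grid spacing |
| $a$ | $\eta^{49}$ | Margin of a cell or a stored bit |
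| $\Gamma$ | $\log^2M$ | Strength of sharpening and holding |
| $h_0$ | $a^2/\Gamma^2$ | Duration of one fast stage |
| $N,\ h$ | $N=\lceil(\tau_\epsilon-\tau_T-h_0)\eta^{-22}\rceil$, $\ h=(\tau_\epsilon-\tau_T-h_0)/N\in[\eta^{22}/2,\eta^{22}]$ | Number and length of rounds |
| $\zeta$ | $\eta^{23}$ | Relative size of the workspace, up to $K$ |
| $J$ | Least integer with $2^J\lfloor1/\zeta\rfloor\ge M$ | Depth of the tree in Lemma 12 |

*Table 2: Parameters in the proof of Theorem 5. The exponents are not optimized.*
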